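# Optimal Zeroth-Order Variance Reduction under First-Moment Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many function values are needed to find an $\epsilon$-stationary point of a nonconvex finite sum or expectation under $(L_0,L_1)$-smoothness. The ZONSPIDER method requires this smoothness for every sample. We require it only in first moment, and can also use a $q$-th moment bound, $1\le q\le2$, when one is available. Our method makes
$$O\big(dN+d\sqrt N\,T+\min\{NT,\;N^{1/q}T_q\}\big)$$
queries. Here $T=\Delta(L_0+L_1\epsilon)/\epsilon^2$, $\Delta$ is the initial gap, and $T_q$ is the same quantity for the $q$-th moment constants. We put $N=n$ for finite sums and $N=1+\sigma_1^2+\sigma_0^2/\epsilon^2$ for expectations. The dimension thus multiplies only the first-moment constants. We prove a lower bound for all randomized algorithms that matches every term up to a universal constant, once $d\gtrsim\log^2(NT)$ and $T$ is large enough. For expectations with fixed problem constants, the complexity is $d\epsilon^{-3}+\epsilon^{-2-2/q}$, whereas simulating an optimal first-order method costs $d\epsilon^{-2-2/q}$.

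## 1 Introduction

We study the minimization of a possibly nonconvex $f:\mathbb R^d\to\mathbb R$ of one of the forms
$$f(x)=\frac1n\sum_{i=1}^nf_i(x)\quad\text{(finite sum case)},\qquad f(x)=\mathbb E f(x;\xi)\quad\text{(expectation case)},$$
when only values of the sample functions can be observed. Under the $(L_0,L_1)$-smoothness of Zhang et al. (2020), the curvature at $x$ may be as large as $L_0+L_1\|\nabla f(x)\|$.

The paper [ZS] introduced ZONSPIDER for this setting. It assumes that every sample obeys the curvature bound. In the expectation case it also assumes gradient variance at most $\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2$. Its query bounds appear in Table 1.

Like earlier zeroth-order variance reduction, ZONSPIDER simulates a first-order method at a price of $d$ queries per gradient. But the *length* of a gradient can be estimated from a constant number of queries. This matters when the curvature is concentrated on a few samples, and which samples these are depends on $x$.

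> Which parts of the cost of generalized-smooth variance reduction must be multiplied by the dimension?

We show that the factor $d$ is needed on $N+\sqrt N\,T$ and nowhere else. The cost of uneven curvature is an additive, dimension-free term, which is necessary even with a gradient oracle.

### 1.1 Related works

**Upper bounds.** SPIDER and its zeroth-order versions are due to Fang et al. (2018) and Ji et al. (2019). Chen et al. (2023) and Reisizadeh et al. (2023) analyze first-order SPIDER under generalized smoothness. Fradin et al. (2026) and Jiang (2026) determine the first-order complexity under $q$-th moment smoothness with $L_1=0$. For bounded variance it is $\epsilon^{-2-2/q}$, the order of our dimension-free term. Horváth and Richtárik (2019) use importance sampling with known global constants for each component. We need no such constants.

**Lower bounds.** Peng et al. (2026) prove the first-order $\sqrt n\,\epsilon^{-2}$ bound for individually smooth sums. Liang and Luo (2026) give first-order lower bounds under $(L_0,L_1)$-smoothness. Xia and Yuan (2026) prove an $\Omega(d\epsilon^{-4})$ zeroth-order bound when smoothness is assumed only for $f$, in polynomially large dimension. Our upper bound shows that first-moment sample smoothness already removes this product.

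**Borrowed ideas.** Our estimator adapts two-phase sampling (Neyman, 1938) and sampling proportional to size (Hansen and Hurwitz, 1943; Zhao and Zhang, 2015). Nested differences appear in Zhou et al. (2018) and Arora et al. (2023), and random anchors in Johnson and Zhang (2013). The lower bound follows the hidden-direction method of Carmon et al. (2020) and Arjevani et al. (2023). As in Xia and Yuan (2026), each stage is an estimation problem. Long hidden descent paths in low dimension were built for exact gradient oracles by Ou et al. (2026) and Zhou et al. (2026). We give a separate construction that supports sample functions.

Our contributions are as follows.

1. We give an estimator whose error depends only on the first moment of the sampled gradient differences. It yields the bound in the abstract, with no logarithmic factors (Theorems 1 and 2).
2. Under the assumptions of [ZS], the leading term improves by a factor $\epsilon$ on each of $L_1$ and $\sigma_1$, and is linear in the noise level.
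3. We prove that every term is necessary (Theorem 3).

**Table 1.** Query bounds, omitting the initialization term $dN$. Here $\bar L=\max\{L_0,L_1\}$.

| Method | Sample smoothness | Finite sum | Expectation |
|---|---|---|---|
| ZONSPIDER [ZS] | every sample | $d\sqrt n\,\Delta\bar L\epsilon^{-2}$ | $d\Delta\bar L\max\{\sigma_0^2,\sigma_1^2\}\epsilon^{-3}$ |
| Fradin et al., at $d$ queries per gradient | $q$-th moment, $L_1=\sigma_1=0$ | – | $d\min\{NT,N^{1/q}T_q\}$ |
| **This paper** | every sample | $d\sqrt n\,T$ | $d(1+\sigma_1+\sigma_0/\epsilon)T$ |
| **This paper** | $q$-th moment | $d\sqrt n\,T+\min\{nT,n^{1/q}T_q\}$ | $d\sqrt N\,T+\min\{NT,N^{1/q}T_q\}$ |

## 2 Preliminaries

Norms are Euclidean or operator norms, and $\|X\|_{L^p}=(\mathbb E_\xi\|X\|^p)^{1/p}$. In the finite sum case $\xi$ is uniform on $\{1,\dots,n\}$.

A query returns one exact value $f(x;\xi)$. The algorithm chooses the index in the finite sum case. In the expectation case it draws independent samples and may evaluate a drawn sample repeatedly. Our method uses each batch for two rounds of queries.

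Put $D_p(x,y)=\|\nabla f(x;\xi)-\nabla f(y;\xi)\|_{L^p}$. We say that $\mathsf S_p(\Lambda_0,\Lambda_1)$ holds if
$$D_p(x,y)\le(\Lambda_0+\Lambda_1\|\nabla f(x)\|)\,\|x-y\|\qquad\text{whenever }\|x-y\|\le\frac1{2\Lambda_1}.$$

**Assumption 1** (moment smoothness). The samples are $C^1$, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$, and $\mathsf S_1(L_0,L_1)$ holds with $L_0,L_1\ge0$ not both zero. Also $\mathsf S_q(M_0,M_1)$ holds for some $q\in[1,2]$, $M_0\ge L_0$ and $M_1\ge L_1$.

**Assumption 2** (expectation case only). $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2$.

**Assumption 3.** The initial point satisfies $f(x_1)-\inf f\le\Delta$.

**Remark 1.** The choice $q=1$, $M_i=L_i$ adds nothing to $\mathsf S_1(L_0,L_1)$. The assumption of [ZS] is $\mathsf S_\infty(L_0,L_1)$. It implies Assumption 1 with $q=2$ and $M_i=L_i$.

**Definition 1.** A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. (The definition in [ZS] also accepts a small function gap. All our statements concern the gradient.)

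With $N$ as in the abstract, we write
$$\ell=L_0+L_1\epsilon,\qquad \kappa=\frac{M_0+M_1\epsilon}{\ell},\qquad T=\frac{\Delta\ell}{\epsilon^2},\qquad T_q=\kappa T,\qquad\gamma=1-\frac1q,$$
$$\mathcal Q=dN+d\sqrt N\,T+\min\{NT,N^{1/q}T_q\}.$$

## 3 Proposed Method

### 3.1 Zeroth-order gradient estimator

Fix $x,y$ and $0<\mu\le1/(2L_1)$. For a unit vector $u$, the quotient
$$Y(\xi,u)=\frac{f(x+\mu u;\xi)-f(x;\xi)}\mu-\frac{f(y+\mu u;\xi)-f(y;\xi)}\mu$$
approximates $\langle g(\xi),u\rangle$, where $g(\xi)=\nabla f(x;\xi)-\nabla f(y;\xi)$. We allow $y=\varnothing$, in which case all terms belonging to $y$ are dropped.

**Algorithm 1:** $\mathrm{Probe}(x,y;m,b)$. All directions are independent and uniform on the unit sphere.

1. Draw a pool $\xi_1,\dots,\xi_m$ independently. In the finite sum case with $m\ge n$, use all $n$ indices instead and reset $m=n$.
2. For each $i$, draw $u_i,u_i'$ and put $r_i=\sqrt d\max\{|Y(\xi_i,u_i)|,|Y(\xi_i,u_i')|\}$. If all $r_i$ vanish, return $0$. Otherwise put $p_i=r_i/\sum_jr_j$.
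3. Return the average of $db$ independent copies of $Z=\dfrac{d\,Y(\xi_I,u)\,u}{m\,p_I}$, where $I\sim p$ and $u$ is a fresh direction.

This costs at most $6m+4db$ queries, so the pool size is not multiplied by $d$. We use two probes because the reciprocal of the larger of two random projections has a finite mean.

**Lemma 1.** *Let $\bar g=\frac1m\sum_ig(\xi_i)$ and $\delta=\frac\mu2\sum_{z\in(x,y)}(L_0+L_1\|\nabla f(z)\|)$. Under $\mathsf S_1(L_0,L_1)$,*
$$\mathbb E\|\mathrm{Probe}(x,y;m,b)-\bar g\|\le\frac{5\|g\|_{L^1}}{\sqrt b}+10\,d^{5/4}b^{1/4}\delta .$$

The proof is in Appendix B. For finite sums we also use the coordinate estimator $\hat\nabla f(x)=\mu^{-1}\sum_j(f(x+\mu e_j)-f(x))e_j$. It costs $n(d+1)$ queries, and its error is at most $\frac12\sqrt d\,\mu(L_0+L_1\|\nabla f(x)\|)$.

### 3.2 Algorithm design

Set $A=4000$, $\eta=\epsilon/(A\ell)$, and take any $0<\mu\le\eta/(Ad^2N)$. Define three powers of two:

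- $K$ is the least one with $K\ge\max\{1,3AT\}$;
- $H$ is the greatest one with $H\le\min\{K,\sqrt N\}$;
- $P$ is the greatest one with $P\le\max\{1,\min\{K,N^\gamma/\kappa\}\}$.

Then $P\le H\le K$. For each *level* $\tau\in\{1,2,4,\dots,H\}$ put
$$b_\tau=\big\lceil A^2N(\tau/H)^{3/2}\big\rceil,\qquad m_\tau=\big\lceil A^2N\min\{(\tau/P)^{3/2},(\tau/P)^{1/2}\}\big\rceil .$$
Level $\tau$ stores an anchor index $a_\tau$ and a vector $V_\tau$. The top level at time $k$ is $H_k=H$ in the finite sum case. In the expectation case, $H_k$ is the greatest power of two not exceeding $\min\{k,H\}$.

**Algorithm 2.** For $k=1,\dots,K$:

1. In the finite sum case with $k=1$, set all $a_\tau=1$, $V_H=\hat\nabla f(x_1)$ and $V_\tau=0$ for $\tau<H$, and skip step 2.
2. For each level $\tau\le H_k$ dividing $k$, in decreasing order, draw $a_\tau$ uniformly from $\{k-\tau+1,\dots,k\}$ and refresh $V_\tau$:
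   - *Difference refresh*, if $\tau<H_k$: set $V_\tau=\mathrm{Probe}(x_{a_\tau},x_{a_{2\tau}};m_\tau,b_\tau)$.
   - *Root refresh*, if $\tau=H_k$: set $V_\tau=\hat\nabla f(x_{a_\tau})$ for finite sums, and $V_\tau=\mathrm{Probe}(x_{a_\tau},\varnothing;m_\tau,b_\tau)$ for expectations.
3. Put $v_k=\sum_{\tau\le H_k}V_\tau$ and $x_{k+1}=x_k-\eta v_k/\|v_k\|$, with $0/0=0$.

Return $\hat x$ uniform on $x_1,\dots,x_K$.

The random anchors prevent an isolated large gradient, where the variance may be large, from controlling the error of a whole block of iterations.

### 3.3 Convergence analysis

Let $G_k=\epsilon+\|\nabla f(x_k)\|$ and $S=\sum_{k=1}^KG_k$. The first lemma is the usual inequality for normalized steps (Cutkosky and Mehta, 2020; [ZS, Lemma 6]).

**Lemma 2** (descent). *Under Assumption 1,*
$$f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|v_k-\nabla f(x_k)\|+\frac{\eta}{2A}G_k .$$

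The next bound is linear in the gradient norms, so the descent term can absorb it.

**Lemma 3** (tracking). *Under Assumptions 1 and 2,*
$$\sum_{k=1}^K\mathbb E\|v_k-\nabla f(x_k)\|\le\frac{612}A\,\mathbb ES.$$

**Theorem 1** (finite sum case). *Under Assumptions 1 and 3, for all $d,n\ge1$ and $\epsilon>0$, Algorithm 2 returns an $\epsilon$-stationary point using*
$$O\big(dn+d\sqrt n\,T+\min\{nT,n^{1/q}T_q\}\big)$$
*queries.*

**Theorem 2** (expectation case). *Under Assumptions 1–3, for all $d\ge1$ and $\epsilon>0$, Algorithm 2 returns an $\epsilon$-stationary point using $O(\mathcal Q)$ queries, where $N=1+\sigma_1^2+\sigma_0^2/\epsilon^2$.*

The implied constants are universal. The proofs are in Appendix C. Under the assumptions of [ZS], Remark 1 gives $O(dN+d\sqrt N\,T)$. In the expectation case this reads
$$O\Big(dN+\frac{d\,\Delta\,(L_0+L_1\epsilon)\,(\sigma_0+(1+\sigma_1)\epsilon)}{\epsilon^3}\Big).$$

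### 3.4 Lower bound

**Theorem 3.** *There are universal $c,C>0$ with the following property. Let $d\ge C\log^2(NT)$. Let $T\ge C$ in the finite sum case, and $T\ge C(1+\sigma_1)$ in the expectation case. For every randomized algorithm making at most $c\mathcal Q$ queries, some instance satisfying Assumptions 1–3 has*
$$\Pr(\|\nabla f(\hat x)\|\ge3\epsilon)\ge1/2 .$$
*Moreover:*

*(a) $\Omega(dN+d\sqrt N\,T)$ queries are needed even under $\mathsf S_\infty(L_0,L_1)$.*

*(b) If $\min\{T,N^{-\gamma}T_q\}\ge C$, then $\Omega(\min\{NT,N^{1/q}T_q\})$ queries are needed even if each query also returns the sample gradient.*

The proof is in Appendix D. It covers $L_0=0$ and $\sigma_0=0$, and allows arbitrary reuse of samples.

Part (a) settles the complexity of the class studied in [ZS]. By part (b), when $q=1$, any first-order method charged $d$ queries per gradient costs $\Omega(dNT)$. Algorithm 2 is cheaper by a factor of order $\min\{d,\sqrt N,T\}$.

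## 4 Example

We report no experiments, but give an example of the weaker assumption. Consider robust regression with $f(x;\xi)=\phi_s(\langle a,x\rangle-y)$, where $\xi=(a,y)$, $\|a\|\le1$, $0<s\le1$, and
$$\phi_s(r)=\sqrt{s^2+r^2}-\tfrac12\sqrt{s^2+(r-1)^2}-\tfrac12\sqrt{s^2+(r+1)^2}.$$
This is a smoothed truncated absolute loss. Its maximal curvature has order $1/s$, so bounds based on the smoothness of every sample diverge as $s\to0$.

However, $\int|\phi_s''|\le4$. If the conditional density of $y$ given $a$ is at most $p_0$, then $\mathbb E\|\nabla^2f(x;\xi)\|\le4p_0$, so $\mathsf S_1(4p_0,0)$ holds. Also $|\phi_s'|\le2$. For fixed $p_0$ and $\Delta$, Theorem 2 gives $O(d\epsilon^{-3}+\epsilon^{-4})$ queries, uniformly in $s$.

## 5 Conclusion

Under generalized smoothness, zeroth-order variance reduction pays the dimension only on the first-moment constants, and $\mathcal Q$ is the exact order of the complexity. Our lower bound leaves open dimensions below $\log^2(NT)$. Our method uses the problem constants, and it would be useful to remove this requirement.

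## A Auxiliary Lemmas

**Lemma A.1.** *If $\bar g$ is the mean of $m$ independent copies $g_i$ of $g$, then*
$$\mathbb E\|\bar g-\mathbb Eg\|\le\min\{2m^{-\gamma}\|g\|_{L^q},\;m^{-1/2}\|g\|_{L^2}\}.$$

*Proof.* The second bound follows from the variance identity. For the first, symmetrization with independent signs $\varepsilon_i$ gives
$$\mathbb E\Big\|\sum_i(g_i-\mathbb Eg)\Big\|\le2\,\mathbb E\Big\|\sum_i\varepsilon_ig_i\Big\|\le2\,\mathbb E\Big(\sum_i\|g_i\|^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_i\|g_i\|^q\Big)^{1/q}\le2m^{1/q}\|g\|_{L^q}.\qquad\square$$

**Lemma A.2.** *Let $e$ be a unit vector, let $u,u'$ be independent uniform directions, and put $\chi=\sqrt d\max\{|\langle e,u\rangle|,|\langle e,u'\rangle|\}$. Then $\Pr(\chi\le s)\le s^2$, $\mathbb E\chi\le\sqrt2$ and $\mathbb E\chi^{-1}\le2$.*

*Proof.* For $0<s<1$ we have $\Pr(\sqrt d|\langle e,u\rangle|\le s)\le s$. Indeed, this probability is $0$ for $d=1$ and $\frac2\pi\arcsin(s/\sqrt2)$ for $d=2$. For $d\ge3$ the density of $\langle e,u\rangle$ is at most $\sqrt{d/(2\pi)}$. Independence gives the first claim. Finally, $\mathbb E\chi^2\le2$ and $\mathbb E\chi^{-1}\le1+\int_1^\infty t^{-2}dt$. $\square$

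## B Estimator Analysis

*Proof of Lemma 1.* Let $D=\|g\|_{L^1}$ and $R(\xi,u)=Y(\xi,u)-\langle g(\xi),u\rangle$. Integrating the sample gradient along the segments of length $\mu$ and using $\mathsf S_1$ gives $\mathbb E_\xi|R(\xi,u)|\le\delta$ for every unit $u$.

Put $g_i=g(\xi_i)$. Define $\chi_i$ as in Lemma A.2 from $u_i,u_i'$ and the direction of $g_i$ (any direction if $g_i=0$). Then
$$\big|r_i-\|g_i\|\chi_i\big|\le\delta_i:=\sqrt d\,\big(|R(\xi_i,u_i)|+|R(\xi_i,u_i')|\big),\qquad \mathbb E\,\frac1m\sum_i\delta_i\le2\sqrt d\,\delta .$$

Call $i$ *good* if $0<\|g_i\|\chi_i\le2r_i$, and *bad* otherwise. Write $Z=Z_1+Z_2+Z_3$. Here $Z_1$ and $Z_2$ are the parts of $d\langle g_I,u\rangle u/(mp_I)$ on good and bad $I$, and $Z_3=dR(\xi_I,u)u/(mp_I)$. If all $r_i$ vanish, every index is bad and we take $Z_1=Z_2=Z_3=0$.

*Good indices.* Condition on the pool and the probes. Since $\mathbb E uu^\top$ is $1/d$ times the identity, $Z_1$ has mean $\frac1m\sum_{\rm good}g_i$ and second moment
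$$\frac d{m^2}\sum_{\rm good}\frac{\|g_i\|^2}{p_i}\le dX_1X_2,\qquad X_1=\frac1m\sum_ir_i,\quad X_2=\frac2m\sum_i\frac{\|g_i\|}{\chi_i}.$$
The average of $db$ copies therefore has expected deviation at most $\sqrt{X_1X_2/b}\le(X_1+X_2)/(2\sqrt b)$. By Lemma A.2, $\mathbb EX_1\le\sqrt2D+2\sqrt d\,\delta$ and $\mathbb EX_2\le4D$. This part contributes at most $3D/\sqrt b+\sqrt d\,\delta$.

*Bad indices.* Let $B=\frac1m\sum_{\rm bad}\|g_i\|$. The part of $\bar g$ omitted above has norm at most $B$, and the conditional mean of $\|Z_2\|$ is at most $\sqrt d\,B$. For every $s>0$, a bad index satisfies
$$\|g_i\|\le\|g_i\|\mathbf 1\{\chi_i\le s\}+2\delta_i/s .$$
Thus $\mathbb EB\le s^2D+4\sqrt d\,\delta/s$. With $s=(db)^{-1/4}$, this part contributes at most
$$2\sqrt d\,\mathbb EB\le2D/\sqrt b+8d^{5/4}b^{1/4}\delta.$$

*Remainder.* We have $\mathbb E\|Z_3\|\le d\delta$. Adding the three contributions proves the lemma. $\square$

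## C Convergence Analysis

### C.1 Bounds along the path

We have $\eta\le1/(2L_1)$ and $\eta(L_0+L_1\|\nabla f(x_k)\|)\le G_k/A$. Hence $D_1(x_k,y)\le G_k/A$ for $y$ on the segment $[x_k,x_{k+1}]$. By Jensen's inequality, $\epsilon+\|\nabla f(y)\|\le2G_k$ there. In particular $S$ is bounded.

Cut the segment into pieces of length at most $1/(2M_1)$ and apply $\mathsf S_q$ to each. This gives $D_q(x_k,x_{k+1})\le2\kappa G_k/A$. So if $a,a'$ lie in an interval of indices over which the $G_l$ sum to $W$, then
$$D_1(x_a,x_{a'})\le W/A,\qquad D_q(x_a,x_{a'})\le2\kappa W/A.\tag{1}$$
In the expectation case, Assumption 2 also gives
$$\|\nabla f(x_k;\xi)\|_{L^2}\le\sqrt N\,G_k.\tag{2}$$

*Proof of Lemma 2.* By $\mathsf S_1$ and Jensen's inequality,
$$f(x_{k+1})\le f(x_k)-\eta\langle\nabla f(x_k),v_k/\|v_k\|\rangle+\eta G_k/(2A).$$
Now use $\langle g,v/\|v\|\rangle\ge\|v\|-\|v-g\|\ge\|g\|-2\|v-g\|$, which also holds for $v=0$. $\square$

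### C.2 Proof of Lemma 3

The *target* of $V_\tau$ is $\nabla f(x_{a_\tau})-\nabla f(x_{a_{2\tau}})$ below the top level, and $\nabla f(x_{a_\tau})$ at the top. Whenever a level is refreshed, all lower levels are refreshed too, and $a_1=k$. So the targets always sum to $\nabla f(x_k)$.

A value of $V_\tau$ is used for at most $\tau$ iterations. We therefore *charge* each refresh $\tau$ times its expected error, and bound the total charge. The initial zero vectors in the finite sum case have no error.

Put $\alpha_\tau=(\tau/H)^{1/4}+\min\{\tau/P,P/\tau\}^{1/4}$, so that $\sum_\tau\alpha_\tau\le18$. The parameter choices give
$$\frac\tau{\sqrt{b_\tau}}\le\frac{H\alpha_\tau}{A\sqrt N}\le\frac{\alpha_\tau}A,\tag{3}$$
$$\kappa\tau m_\tau^{-\gamma}\le\alpha_\tau\quad\text{and}\quad\frac\tau H\sqrt{\frac N{m_\tau}}\le\frac{\alpha_\tau}A\qquad(\tau<P),\tag{4}$$
$$\sqrt{N/m_\tau}\le\alpha_\tau/A\qquad(\tau\ge P).\tag{5}$$
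For (4), note that $\tau<P$ forces $P\le N^\gamma/\kappa$. Hence $\kappa\tau m_\tau^{-\gamma}\le(\tau/P)^{1-3\gamma/2}$, and $\gamma\le1/2$. The second inequality uses $P\le H$.

Condition on the history and the anchors before a call to Probe. Its error has three parts: the *pool error* $\mathbb E\|\bar g-\mathbb Eg\|$, and the two terms of Lemma 1, which we call the *sampling* and *discretization* errors.

Each refresh is assigned below a window of indices containing its anchors. Let $W$ be the sum of the $G_l$ over that window. Then $\delta\le\mu\ell W/\epsilon\le W/(A^2d^2N)$. Also $b_\tau\le2A^2N$ and $\tau\le\sqrt N\alpha_\tau$. So the discretization charge is at most $12A^{-3/2}\alpha_\tau\mathbb EW\le\alpha_\tau\mathbb EW/A$.

**Difference refresh at time $k$.** The window consists of the positive integers in $(k-3\tau,k]$. By (1) and (3), the sampling charge is at most $5\alpha_\tau\mathbb EW/A^2$. For the pool charge there are three cases.

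- If $\tau<P$, then Lemma A.1, (1) and (4) bound it by $4\alpha_\tau\mathbb EW/A$.
- If $\tau\ge P$ in the finite sum case, the pool is the full index set and the charge is zero.
- If $\tau\ge P$ in the expectation case, then Lemma A.1, (2) and (5) bound it by $\tau\alpha_\tau\mathbb E(G_{a_\tau}+G_{a_{2\tau}})/A$. Each anchor was drawn uniformly from at least $\tau$ already computed iterates in the window. So this is at most $2\alpha_\tau\mathbb EW/A$.

The refresh is charged at most $6\alpha_\tau\mathbb EW/A$. Each index lies in at most three windows of level $\tau$. The difference refreshes of that level thus contribute at most $18\alpha_\tau\mathbb ES/A$.

**Root refresh, expectation case.** Either $\tau=H$, and the window is $(k-H,k]$, or $k=\tau<H$, and the window is $[1,H]$. Write $a=a_\tau$. The second window contains future iterates, but the inequalities involving them hold along every path.

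By (1) and (2), $\|\nabla f(x_a;\xi)\|_{L^1}\le\sqrt NG_l+W/A$ for each $l$ in the window. Averaging over $l$ bounds this norm by $2\sqrt NW/H$. By (3), the sampling charge is at most $10\alpha_\tau\mathbb EW/A$.

If $\tau\ge P$, the pool charge is at most $\tau\alpha_\tau\mathbb EG_a/A\le\alpha_\tau\mathbb EW/A$, as above.

If $\tau<P$, let $e(x)$ be the expected error of the mean of $m_\tau$ independent sample gradients at $x$. This is a deterministic function of $x$. For each $l$ in the window, Lemma A.1 gives
$$e(x_a)\le e(x_l)+2m_\tau^{-\gamma}D_q(x_a,x_l)\le\sqrt{N/m_\tau}\,G_l+4\kappa m_\tau^{-\gamma}W/A .$$
Averaging over $l$ and using (4) gives $\tau e(x_a)\le5\alpha_\tau W/A$.

The root windows of one level are disjoint. The root refreshes of that level thus contribute at most $16\alpha_\tau\mathbb ES/A$.

**Root refresh, finite sum case.** The coordinate estimator is charged at most $\mathbb EG_a/A$. Including the initialization, the total is at most $2\mathbb ES/A\le16\alpha_H\mathbb ES/A$.

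Summing over the levels gives at most $(18+16)\cdot18\,\mathbb ES/A=612\,\mathbb ES/A$. $\square$

### C.3 Proof of Theorems 1 and 2

Let $X=\sum_k\mathbb E\|\nabla f(x_k)\|$, so that $\mathbb ES=K\epsilon+X<\infty$. We have $\Delta/\eta=AT\epsilon\le K\epsilon/3$. Lemmas 2 and 3 give
$$X\le\frac\Delta\eta+\frac{1225}A(K\epsilon+X)\le\frac{K\epsilon}3+\frac{K\epsilon+X}3 .$$
Hence $\mathbb E\|\nabla f(\hat x)\|=X/K\le\epsilon$.

Level $\tau$ calls Probe at most $K/\tau$ times. Summing geometric series,
$$\sum_\tau\frac K\tau(6m_\tau+4db_\tau)=O\Big(\frac{KN}P+\frac{dKN}H\Big).$$
The coordinate estimators cost $O(dKN/H)$ as well. Finally, $K=O(1+T)$ and
$$KN/H\le2N+2K\sqrt N,\qquad KN/P\le\min\{KN,\;2N+2\kappa KN^{1/q}\}.$$
If $T\le1$, the total is $O(dN)$. Otherwise $K=O(T)$ and the total is $O(\mathcal Q)$. $\square$

## D Lower Bound

Auxiliary notation is local to this appendix, and all implied constants are universal. We take $x_1=0$.

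The instance has $J$ hidden vectors, called keys. Its gradient is large until the last key is found, and the keys must be found in order. Each key is the mean of $n$ vectors, one held by each component.

### D.1 One key

Fix a nondecreasing $C^\infty$ function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\beta=2000$ and
$$\rho(x)=\sqrt{1+\|x\|^2},\qquad z(x)=\nabla\rho(x)=x/\rho(x),\qquad w_u(x)=\langle u,x\rangle-\rho(x)/2 .$$
We say that $x$ *opens* $u$ if $w_u(x)>0$, that is, if $\langle u,z(x)\rangle>1/2$. With $a=\langle u,z\rangle$, we have $\nabla w_u=u-z/2$ and $\nabla a=(u-az)/\rho$.

**Lemma D.1.** *Let $0.9\le\|u\|\le1.1$, let $\lambda,\pi\ge0$, and put*
$$V=-z+\lambda(u-z/2)+\beta\pi(u-az)/\rho .$$
*Then $\|V\|\ge1/2$ if (i) $\lambda\ge4$, or if (ii) $\pi=1$ and $w_u(x)\le1$.*

*Proof.* Since $1-\|z\|^2=\rho^{-2}$,
$$\langle V,u/\|u\|\rangle\ge-1+0.4\lambda+0.9\beta\pi/\rho^3 .$$
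This proves (i), and also (ii) when $\rho\le10$.

In the remaining case $\|z\|^2>0.99$ and $a=1/2+w_u/\rho\le0.6$. If $a\ge0$, the coefficient of $-z$ in $V$ is at least $1$. The component of $V$ orthogonal to $u$ then has norm at least $\sqrt{0.99-(0.6/0.9)^2}>1/2$. If $a<0$, then
$$\langle V,-z\rangle=\|z\|^2+\lambda(\|z\|^2/2-a)-\beta a/\rho^3\ge0.99.\qquad\square$$

### D.2 A tree of keys

Let $J=2^h$ with $h\ge1$. Split $x$ into blocks $x^1,\dots,x^{h+1}$. Blocks $2,\dots,h+1$ have dimension $d_*=\lfloor d/(2h)\rfloor$. Block 1 takes the remaining coordinates, so its dimension is at least $d/2$.

For $1\le t\le J$, let $j(t)$ be one plus the exponent of $2$ in $t$. Take a complete binary tree with leaves $1,\dots,J$ from left to right. For $t<J$, let *node $t$* be the lowest common ancestor of leaves $t$ and $t+1$. It has height $j(t)$.

Each $t\le J$ has a key $u_t$ in block $j(t)$, with $0.9\le\|u_t\|\le1.1$. Write $w_t=w_{u_t}(x^{j(t)})$, $z_t=z(x^{j(t)})$ and $R_j=2^{3j/4}$. For $t<J$ and $j=j(t)$, put
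$$\theta_t=\theta(w_t/R_j-1),\qquad\psi_t=4\int_0^{w_t}\theta(s)\,\theta(2R_j+1-s)\,ds .$$
Put also $\psi_J=4\int_0^{w_J}\theta(s)\,ds$. Each of these functions vanishes, together with its gradient, unless its key is opened.

Let $E_0=1.1\beta$ and $E_j=2E_{j-1}+12R_j$, so that $E_j=\Theta(2^j)$. Attach a function $U$ to every vertex. At leaf $t$ it is $\beta\langle u_t,z_t\rangle$. At node $t$ of height $j$, whose left and right children carry $U'$ and $U''$, it is
$$U=(1-\theta_t)(U'-E_{j-1})+\theta_t(U''+E_{j-1})+\psi_t .$$
By induction $|U|\le E_j$, so $\Gamma_t:=U''-U'+2E_{j-1}$ lies in $[0,4E_{j-1}]$. Define
$$F(x)=\sum_{j=1}^{h+1}\rho(x^j)-U_{\rm root}(x)-\psi_J(x).$$

The *weight* of a vertex is the product, along the path from the root, of $1-\theta_t$ for each left turn and $\theta_t$ for each right turn. The weights at each height sum to one. Let $\pi_t$ be the weight of leaf $t$.

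**Lemma D.2.** *At every point, $1/2\le\|\nabla F\|=O(J^{1/4})$ and $\|\nabla^2F\|=O(1)$.*

*Proof.* We have $\|\nabla w_t\|\le1.6$, $\|\nabla^2w_t\|\le1/(2\rho)$ and $w_t\le0.6\rho$, where $\rho=\rho(x^{j(t)})$. The function $\theta_t$ varies only where $w_t\ge R_j$. Hence $\|\nabla\theta_t\|=O(R_j^{-1})$ and $\|\nabla^2\theta_t\|=O(R_j^{-2})$. The first two derivatives of $\psi_t$ are $O(1)$.

At a node of height $j$,
$$\nabla U=(1-\theta_t)\nabla U'+\theta_t\nabla U''+\Gamma_t\nabla\theta_t+\nabla\psi_t.\tag{6}$$
The last two terms are $O(2^{j/4})$. Summing over heights gives $\|\nabla U\|=O(2^{j/4})$, and so $\|\nabla F\|=O(J^{1/4})$. Differentiating again,
$$\nabla^2U=(1-\theta_t)\nabla^2U'+\theta_t\nabla^2U''+\nabla^2\psi_t+O\big(2^{j/4}R_j^{-1}+2^jR_j^{-2}\big).$$
The error term is $O(2^{-j/2})$, which is summable over heights. When the recursion is unrolled, the leaf Hessians appear as a convex combination. The weighted terms $\nabla^2\psi_t$ form a block-diagonal matrix whose blocks are convex combinations of $O(1)$ matrices. Thus $\|\nabla^2F\|=O(1)$.

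For the lower bound, suppose node $t$ has weight one. All other nodes of that height, and all their descendants, have weight zero. By (6), block $j(t)$ of $-\nabla F$ is then the vector $V$ of Lemma D.1, with $u=u_t$, $\pi=\pi_t$ and some $\lambda\ge0$. Moreover $\lambda\ge4$ if $1\le w_t\le2R_{j(t)}$. Block $h+1$ always has this form with $t=J$, and there $\lambda=4$ if $w_J\ge1$.

Walk down from the root through vertices of weight one. If the current node has $1\le w_t\le2R_{j(t)}$, Lemma D.1(i) applies. Otherwise move left if $w_t<1$, and right if $w_t>2R_{j(t)}$. That child has weight one.

Suppose the walk reaches leaf $t$, so that $\pi_t=1$. If $t<J$, the walk turned left at node $t$. Then $w_t<1$ and (ii) applies. If $t=J$, one of (i) and (ii) applies in block $h+1$. $\square$

### D.3 Components and scaling

Let $g_{1t},\dots,g_{nt}$ be vectors with mean $u_t$. Put $B_p=\max_t\|g_{it}\|_{L^p}\ge0.9$, where the norm is taken over uniform $i$.

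With $E=E_h$, define $\Psi$ by $\Psi(0)=0$ and
$$\Psi'(s)=\exp\Big(-\int_0^{-s/E-1}\theta(r)\,dr\Big).$$
Then $\Psi(s)=s$ for $s\ge-E$, and $\Psi'\ge1/e$ on $[-2E,\infty)$. Everywhere, $\Psi\ge-3E$, $0<\Psi'\le1$ and $0\le\Psi''\le\Psi'/E$. Define
$$\tilde f_i=\Psi(F)+\theta(F/E+2)\,\Xi_i,\qquad\Xi_i=\beta\sum_{t=1}^J\pi_t\langle u_t-g_{it},z_t\rangle .$$
The mean of the components is $\tilde f=\Psi(F)$, and its initial gap is $O(J)$.

If $x$ does not open $u_J$, then $F(x)>-E$, so $\|\nabla\tilde f(x)\|\ge1/2$. Near such a point $\tilde f_i=F+\Xi_i$. This is the function $F$ with each leaf function replaced by $\beta\langle g_{it},z_t\rangle$.

**Lemma D.3.** *Let $\omega=\min\{1,\|\nabla\tilde f(x)\|\}$. For $1\le p\le\infty$,*
$$\|\nabla^2\tilde f_i(x)\|_{L^p}=O(B_p\,\omega),\qquad\|\nabla\tilde f_i(x)-\nabla\tilde f(x)\|_{L^2}=O(B_2\,\omega).$$

*Proof.* By Lemma D.2, $\omega\ge\Psi'(F)/2$ and $\|\nabla^2\tilde f\|=O(\Psi'(F))$.

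The quantity $|\phi|=|\phi(x)|+\|\nabla\phi(x)\|+\frac12\|\nabla^2\phi(x)\|$ is submultiplicative. Since $|\theta_t|+|1-\theta_t|\le1+O(1/R_{j(t)})$, induction over the tree gives
$$\sum_t|\pi_t|\le\prod_j\big(1+O(1/R_j)\big)=O(1).$$
Also $|\langle g,z_t\rangle|=O(\|g\|)$ and $|\theta(F/E+2)|=O(1)$ in this sense. By Minkowski's inequality, $|\theta(F/E+2)\,\Xi_i|$ has $L^p$ norm $O(B_p)$. It vanishes unless $F>-2E$, and there $\omega\ge1/(2e)$. $\square$

Set $f_i(x)=8\epsilon r\tilde f_i(x/r)$, with $r=\Theta(\Delta/(\epsilon J))$ chosen so that Assumption 3 holds. For a universal $C_1$,
$$\|\nabla^2f_i\|_{L^p}\le C_1B_pJ\,\frac{\epsilon^2}\Delta\min\Big\{1,\frac{\|\nabla f\|}\epsilon\Big\},\qquad\|\nabla f_i-\nabla f\|_{L^2}^2\le C_1B_2^2\min\{\epsilon^2,\|\nabla f\|^2\}.$$
It follows that
$$2C_1B_pJ\le\frac{\Delta(\Lambda_0+\Lambda_1\epsilon)}{\epsilon^2}\quad\Longrightarrow\quad\mathsf S_p(\Lambda_0,\Lambda_1).\tag{7}$$
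Indeed, the Hessian bound is then at most $\frac12(\Lambda_0+\Lambda_1\|\nabla f\|)$, and it also bounds $\|\nabla^2f\|$. By Grönwall's inequality, $\Lambda_0+\Lambda_1\|\nabla f\|$ grows by a factor at most $e^{1/2}<2$ along a segment of length at most $1/\Lambda_1$. Integrating along the segment gives (7).

Assumption 2 holds if $C_1B_2^2\le\sigma_1^2+\sigma_0^2/\epsilon^2$. It also holds if $n=1$, when the variance is zero.

### D.4 The cost of finding the keys

The data for different $t$ are independent. In a block of dimension $m$ we use one of two laws.

- **Dense.** The $g_{it}$ are independent $\mathcal N(0,(n/m)I)$.
- **Sparse.** Draw $u_t\sim\mathcal N(0,I/m)$ and an independent uniform index $i_t$. Put $g_{it}=nu_t\mathbf 1\{i=i_t\}$.

In both cases $u_t\sim\mathcal N(0,I/m)$. Call the data *valid* if all $\|u_t\|\in[0.9,1.1]$ and, in the dense case, all $\|g_{it}\|\le1.1\sqrt n$. By Gaussian concentration, validity fails with probability at most $4nJe^{-\Omega(d_*)}$. For valid data,
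$$B_p\le1.1\sqrt n\ \ \text{(dense)},\qquad B_p\le1.1\,n^{1-1/p}\ \ \text{(sparse)}.\tag{8}$$

**Lemma D.4.** *Fix $t$ and omit it from the notation. A deterministic strategy adaptively picks pairs $(i_l,y_l)$ with $\|y_l\|\le1$, and after each pick learns $\langle g_{i_l},y_l\rangle$. The probability that $\langle u,y_l\rangle>1/2$ for some $l\le k$ is at most*
$$\frac{16(k-1)}{nm}+ke^{-m/32}\ \ \text{(dense)},\qquad\frac{k-1}n+ke^{-m/8}\ \ \text{(sparse)}.$$
*The sparse bound holds even if the strategy learns the whole vector $g_{i_l}$.*

*Proof.* In the dense case, let $\Pi_i$ project onto the span of the directions used so far with index $i$. By successive Gaussian conditioning, the answers determine each $\Pi_ig_i$. Given the answers, the remainders $(I-\Pi_i)g_i$ are independent $\mathcal N(0,\frac nm(I-\Pi_i))$.

So the posterior mean $\hat u_l=\frac1n\sum_i\Pi_ig_i$ after $l$ answers is a martingale, and its increments have second moment at most $1/(nm)$. Doob's inequality gives
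$$\Pr\Big(\max_{l<k}\|\hat u_l\|>1/4\Big)\le\frac{16(k-1)}{nm}.$$
Given $l-1$ answers, $u-\hat u_{l-1}$ is a centered Gaussian with covariance at most $I/m$. Hence $\Pr(\langle u-\hat u_{l-1},y_l\rangle>1/4)\le e^{-m/32}$. A union bound finishes this case.

In the sparse case, run the strategy with all answers equal to zero. This fixes $k$ pairs. The true run picks the same pairs unless the hidden index is among the first $k-1$ indices. Each fixed $y_l$ has $\Pr(\langle u,y_l\rangle>1/2)\le e^{-m/8}$. $\square$

**Lemma D.5.** *Let $n\le N$, $J\le T$ and $d\ge C\log^2(NT)$. Put $k=\lceil nd/800\rceil$ in the dense case and $k=\lceil n/25\rceil$ in the sparse case. For every randomized algorithm with at most $kJ/4$ queries, some valid data give $\|\nabla f(\hat x)\|\ge4\epsilon$ with probability at least $1/2$. In the sparse case, queries may also return gradients.*

*Proof.* Since $h\le\log_2T$, the ratio $d_*/\log(dNT)$ exceeds any given constant when $C$ is large. So the probability of invalid data, and each exponential error term below, is at most $0.01$.

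Work in unscaled coordinates. Fix the algorithm's seed, and append its output as a last query. We run it against an ideal oracle with a counter $t$, initially $1$. On a query $(i,x)$, the oracle increases $t$ as long as $x$ opens $u_t$, and ends the game if $t$ exceeds $J$. Otherwise it answers with $F+\Xi_i$, computed with $\theta_s=\psi_s=0$ for all $s\ge t$.

In this computation all leaves after $t$ have weight zero. The answer therefore depends only on the query, the data of stages before $t$, and the number $\langle g_{it},z_t\rangle$. A gradient answer depends on stage $t$ only through $g_{it}$.

Call a query *premature* if it opens a key $u_s$ with $s$ greater than the counter at its arrival. Until the counter reaches $s$, the run is independent of the data of stage $s$. So a premature query occurs with probability at most $(kJ/4+1)Je^{-d_*/8}$. If there is none and the data are valid, the ideal and true answers agree until the game ends.

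Call stage $t$ *short* if it ends after giving fewer than $k$ answers. The $J/2$ odd stages use block 1, which has dimension at least $d/2$. Given the data of earlier stages, the queries tested against $u_t$ follow a strategy as in Lemma D.4. So each odd stage is short with probability at most $0.05$. By Markov's inequality, with probability at least $0.9$ fewer than $J/4$ odd stages are short. In that event, ending the game takes more than $kJ/4$ answers, so the game does not end.

Hence, with probability at least $0.8$, the data are valid, no query is premature, and the game does not end. Then the true output does not open $u_J$, so its scaled gradient has norm at least $4\epsilon$. Averaging over the seed and then choosing the data completes the proof. $\square$

### D.5 Proof of Theorem 3

In the expectation case, take $\xi$ uniform on $n=\max\{1,\lfloor c_1(N-1)\rfloor\}$ components, with $c_1$ a small constant. Then $n=\Theta(N)$, and Assumption 2 holds by (8). An algorithm that chooses indices can simulate one that draws and reuses samples. So Lemma D.5 applies in both cases.

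**The term $d\sqrt N\,T$.** Suppose $T/\sqrt n$ exceeds a large constant. Use dense data and a power of two $J=\Theta(T/\sqrt n)$ small enough that (7) gives $\mathsf S_\infty(L_0,L_1)$. This implies Assumption 1. Lemma D.5 gives the bound $\Omega(ndJ)=\Omega(d\sqrt N\,T)$. For smaller $T$, this term is $O(dN)$.

**The dimension-free term.** Suppose $\min\{T,n^{-\gamma}T_q\}$ exceeds a large constant. Use sparse data and $J=\Theta(\min\{T,n^{-\gamma}T_q\})$. By (7) and (8) with $p=1$ and $p=q$, we can choose $J$ so that Assumption 1 holds. Lemma D.5 gives $\Omega(nJ)=\Omega(\min\{NT,N^{1/q}T_q\})$, also with gradient answers. This proves (b). In the remaining range, this term is $O(N)$.

**The term $dN$.** First suppose that we are in the expectation case with $\sigma_0/\epsilon<1+\sigma_1$. Then $T\ge C\sqrt{N/2}$, and the dense instance already gives $\Omega(dN)$.

Otherwise we use a single dense key $u=\frac1n\sum_ig_i$ in $\mathbb R^d$. In the expectation case we now take $n=\max\{1,\lfloor c_1\sigma_0^2/\epsilon^2\rfloor\}$, which is again $\Theta(N)$. With $E=1$ in the definition of $\Psi$, put
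$$\tilde f_i(x)=\Psi(-w_u(x))+\langle u-g_i,x\rangle .$$
For valid data, $0.4\le\|\nabla w_u\|\le1.6$. So the gap is $O(1)$, all components have the same Hessian, of norm $O(\omega)$, and the variance is $O(n)$, or zero if $n=1$. Scale as in Section D.3 with $J=1$. Since $T\ge C$, the argument for (7) gives $\mathsf S_\infty(L_0,L_1)$. In the expectation case the scaled variance is at most $\sigma_0^2$.

At a point that does not open $u$, we have $\tilde f_i(x)=\rho(x)/2-\langle g_i,x\rangle$, and the scaled gradient of the mean has norm at least $3.2\epsilon$. Apply Lemma D.4 to the queries and the output. With fewer than $\lceil nd/800\rceil$ queries, $u$ is opened with probability at most $0.05$. Choosing valid data as before gives $\Omega(dN)$.

The first and third arguments together prove (a). The largest of the three terms is at least $\mathcal Q/3$, which proves the theorem. $\square$
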